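# A short proof of Talagrand's sharper bounds for empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Talagrand's tail bound $M^{-1}(K(V)M^2/v)^v e^{-2M^2}$, $M\ge\sqrt v$, for the empirical process indexed by a countable class of sets whose uniform covering numbers, or whose bracketing numbers, are at most $(V/\varepsilon)^v$. One may take $K(V)$ proportional to $V$. The proof is a single union bound over likelihood ratios, and the only theorem it quotes is that of Berry and Esseen. It also applies to $[0,1]$-valued functions under the corresponding $L^2$ conditions, where it improves Talagrand's bound by one power of $M$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with a common law $P$ on a measurable space $\Omega$. All sets and functions below are measurable. We write

$$Pf=\int f\,dP,\qquad \|f\|_P=(Pf^2)^{1/2},\qquad Z(f)=\sum_{i\le n}f(X_i)-nPf.$$

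For a countable class $\mathcal F$ of functions with values in $[0,1]$, the object of study is

$$\tau_{\mathcal F}(M)=\mathbb P\Big(\sup_{f\in\mathcal F}|Z(f)|\ge M\sqrt n\Big).$$

Sets are identified with their indicators. The bracket $[f_1,f_2]$ consists of the functions $f$ with $f_1\le f\le f_2$.

For one function, Hoeffding's inequality [7] gives $\tau_{\mathcal F}(M)\le 2e^{-2M^2}$. Talagrand [11, Theorem 1.1] showed that uniformity over a class of sets of polynomial entropy costs only the following power of $M$.

**Theorem 1.1.** *Let $\mathcal C$ be a countable class of sets, and let $V,v\ge1$. Suppose that one of the following conditions holds.*

(i) *For each finitely supported probability $Q$ and each $0<\varepsilon\le1$, at most $(V/\varepsilon)^v$ balls of radius $\varepsilon$ for the distance $Q(C\triangle C')$ suffice to cover $\mathcal C$.*

(ii) *For each $0<\varepsilon\le1$, at most $(V/\varepsilon)^v$ brackets $[C_1,C_2]$ with $P(C_2\setminus C_1)\le\varepsilon$ suffice to cover $\mathcal C$.*

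*Then, with $K$ universal, for all $n\ge1$ and $M>0$,*

$$\tau_{\mathcal C}(M)\le\frac1M\Big(KV\Big(1+\frac{M^2}{v}\Big)\Big)^{v}e^{-2M^2}.\tag{1.1}$$

*In particular, for any $c>0$ and all $M\ge c\sqrt v$, with $K(V)=K(1+c^{-2})V$,*

$$\tau_{\mathcal C}(M)\le\frac{K(V)}{M}\Big(\frac{K(V)M^2}{v}\Big)^{v}e^{-2M^2}.\tag{1.2}$$

**Comments.**

1. In [11], (1.2) is stated for all $M>0$. This is a slip, since its right-hand side tends to $0$ with $M$, and a restriction $M\ge c\sqrt v$ is necessary. Take $v$ even, $n=v/2$, $P$ uniform on $v$ points and $\mathcal C$ the class of all subsets. Then (i) holds with $V=2$, and the set of sample points shows that $\tau_{\mathcal C}(M)=1$ for $M\le\sqrt{v/8}$. Whatever the value of $K(2)$, (1.2) therefore fails at $M=c\sqrt v$ for $c$ small and $v$ large. The estimates proved in [11, Theorems 6.6 and 6.8] assume $M\ge K\sqrt{v\log V}$, with $V\ge e$, and are contained in (1.1).

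2. By Haussler's theorem [6], a Vapnik–Červonenkis class of dimension $v$ satisfies (i) with a universal $V$.

We obtain Theorem 1.1 as a special case of a statement about functions.

**Theorem 1.2.** *Let $\mathcal F$ be a countable class of functions with values in $[0,1]$, and let $A,d\ge1$. Suppose that one of the following conditions holds.*

(i) *For each finitely supported probability $Q$ and each $0<\varepsilon\le1$, at most $(A/\varepsilon)^d$ balls of radius $\varepsilon$ for $\|\cdot\|_Q$, centered in $\mathcal F$, suffice to cover $\mathcal F$.*

(ii) *For each $0<\varepsilon\le1$, at most $(A/\varepsilon)^d$ brackets $[f_1,f_2]$ with $\|f_2-f_1\|_P\le\varepsilon$ suffice to cover $\mathcal F$.*

*Then, with $K$ universal, for all $n\ge1$ and $M>0$,*

$$\tau_{\mathcal F}(M)\le\frac1M\Big(KA\Big(1+\frac{M}{\sqrt d}\Big)\Big)^{d}e^{-2M^2}.\tag{1.3}$$

**Comment.** For $M\ge\sqrt d$, this is Theorem 1.3 of [11] with an additional factor $1/M$. It is noted in [11] that the method used there for functions cannot produce this factor, and we have not found the improvement elsewhere. The local refinement [11, Theorem 1.2] and the Gaussian results of that paper are not treated here.

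The proof in [11] cuts the class into carefully balanced pieces and conditions on one set in each piece. It relies on isoperimetric inequalities for product measures, symmetrization and contraction, Dudley's entropy bound, Ossiander's bracketing theorem and Stirling estimates for binomial tails. Functions require a separate extreme point argument. The account in [13, Section 2.14] follows the same plan, and we know of no other proof. None of these tools is needed below.

Our method is to replace $Z(f)$ by a log-likelihood ratio $L(f)$, and to follow $L$ along a chain of approximations until it first crosses a slowly increasing level. Suppose that this happens on the link from $g$ to $f$. Since $L$ is nearly affine, it is larger still at an extrapolated point $g+\theta(f-g)$, and the gain pays for the number of links. Thus only the tail of a *single* likelihood ratio is ever estimated, and that estimate already contains the factor $1/M$.

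Several ingredients are borrowed. The size of the coarsest net, and the use of a fourth-order term in the exponent to absorb errors, come from [11]. Chaining against increasing levels is familiar for Gaussian processes; see Adler and Samorodnitsky [1]. Golubev and Spokoiny [5] study suprema of processes normalized by their logarithmic Laplace transforms. Combining a change of measure with a normal approximation is a classical device; see Bahadur and Ranga Rao [2], and, for nonasymptotic bounds close to Lemma 2.2, [12] and [10, Lemma 47]. The Berry–Esseen theorem is also applied to VC classes in [8], with a bound that involves the growth function and an additive error of order $n^{-1/2}$. Lemma 2.3 is a variant of known refinements of Hoeffding's bound; see [9] and [11, (4.3)]. The large auxiliary sample of Section 4 adapts an idea of Devroye [3].

Section 2 contains three elementary lemmas, Section 3 the chaining argument, and Section 4 the passage from finite nets to the whole class. The letter $K$ stands for a universal constant, not always the same, while $K_1,K_2,K_3$ keep their values. We do not seek good numerical constants.

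## 2. Likelihood ratios

For a bounded function $h$, let $P_h$ be the probability with density $e^h/Pe^h$ with respect to $P$, and set

$$\ell(h)=\sum_{i\le n}h(X_i)-n\log Pe^h.$$

Then $e^{\ell(h)}$ is the density of $P_h^{\otimes n}$ with respect to $P^{\otimes n}$. In particular,

$$\mathbb P(\ell(h)\ge a)\le e^{-a}.\tag{2.1}$$

If $|h|\le16$, the density of $P_h$ lies between $1/K_1$ and $K_1=e^{32}$. Since a variance is the least mean square distance to a constant, every bounded $w$ then satisfies

$$K_1^{-1}\operatorname{Var}_P w\le\operatorname{Var}_{P_h}w\le K_1\operatorname{Var}_P w.\tag{2.2}$$

The first lemma is the extrapolation inequality. It holds for every value of the sample.

**Lemma 2.1.** *Let $\theta\ge1$ and $h_s=g+s(h-g)$. If $|g|\le16$ and $|h_\theta|\le16$, then*

$$\ell(h_\theta)\ge\theta\,\ell(h)-(\theta-1)\,\ell(g)-K_1n\theta^2\operatorname{Var}_P(h-g).$$

**Proof.** Put $b=K_1n\operatorname{Var}_P(h-g)$. For $0\le s\le\theta$ we have $|h_s|\le16$, so that by (2.2)

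$$\frac{\partial^2}{\partial s^2}\ell(h_s)=-n\operatorname{Var}_{P_{h_s}}(h-g)\ge-b.$$

Hence $\chi(s)=\ell(h_s)+bs^2$ is convex on $[0,\theta]$, and the lemma follows from $\chi(\theta)\ge\theta\chi(1)-(\theta-1)\chi(0)$. □

Next we improve (2.1). We use the Berry–Esseen theorem [4, Section XVI.5] in the following form. If $S$ is a sum of i.i.d. variables, each within $16$ of its mean, and $\sigma^2=\operatorname{Var}S>0$, then the distribution function of $(S-\mathbb ES)/\sigma$ is uniformly within $K/\sigma$ of the standard normal one. Consequently,

$$\mathbb P(x\le S<x+1)\le K/\sigma\qquad\text{for all }x.\tag{2.3}$$

**Lemma 2.2.** *If $|h|\le8$ and $a>0$, then*

$$\mathbb P(\ell(h)\ge a)\le Ke^{-a}/\sqrt a.$$

**Proof.** Suppose first that $8K_1n\operatorname{Var}_Ph\le a$. Lemma 2.1, with $g=0$ and $\theta=2$, gives $\ell(2h)\ge2\ell(h)-a/2$. By (2.1),

$$\mathbb P(\ell(h)\ge a)\le\mathbb P(\ell(2h)\ge3a/2)\le e^{-3a/2}\le e^{-a}/\sqrt a.$$

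Otherwise, (2.2) shows that the variance of $\ell(h)$ under $P_h^{\otimes n}$ is at least $a/K$. Applying (2.3) under that law,

$$\mathbb P(\ell(h)\ge a)=\int_{\{\ell(h)\ge a\}}e^{-\ell(h)}\,dP_h^{\otimes n}\le\sum_{j\ge0}e^{-a-j}\frac{K}{\sqrt a}.\qquad\square$$

The last lemma relates $\ell$ to $Z$.

**Lemma 2.3.** *If $0\le f\le1$ and $0\le t\le1$, then*

$$\ell(4tf)\ge4tZ(f)-2nt^2+nt^4/6.$$

**Proof.** Let $p=Pf$. By convexity, $Pe^{4tf}\le1-p+pe^{4t}$. It thus suffices to show that

$$\varphi(t):=\log(1-p+pe^{4t})-4tp\le2t^2-t^4/6.$$

We may assume $0<p<1$. By the Cauchy–Schwarz inequality, $1/p+e^{4t}/(1-p)\ge(1+e^{2t})^2$, so

$$\varphi'(t)=\frac{4(e^{4t}-1)}{1/p+e^{4t}/(1-p)}\le4\tanh t.$$

On $[0,1]$, concavity gives $\tanh t\ge3t/4$. Since $\tanh'=1-\tanh^2$, it follows that $\tanh t\le t-t^3/6$ there. Now integrate, using $\varphi(0)=0$. □

## 3. Basic inequality

Fix $A,d\ge1$ and $\sqrt d\le M\le\sqrt n$, and set

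$$\varepsilon_k=2^{-k}\frac{\sqrt d}{M},\qquad m=\min\{k\ge0:\ \varepsilon_k\le(d/n)^2\}.\tag{3.1}$$

Note that $d\le n$ and $\varepsilon_0\le1$, so that $m\le1+2\log_2(n/d)$.

**Proposition 3.1.** *For $0\le k\le m$, let $\mathcal G_k$ be a set of at most $(A/\varepsilon_k)^d$ functions with values in $[0,1]$. Suppose that for $k\ge1$ each $f\in\mathcal G_k$ has a parent $\pi_kf\in\mathcal G_{k-1}$ with $\|f-\pi_kf\|_P\le3\varepsilon_k$. Then*

$$\mathbb P\Big(\max_{f\in\mathcal G_m}Z(f)\ge M\sqrt n-6d\Big)\le\frac1M\Big(\frac{KAM}{\sqrt d}\Big)^de^{-2M^2}.\tag{3.2}$$

**Proof.** Put $t=M/\sqrt n$, $L(f)=\ell(4tf)$ and $\theta_k=\min(2^k,1/t)\ge1$.

*Step 1: extrapolation.* For $f\in\mathcal G_0$ let $h_{0,f}=4tf$. For $k\ge1$ and $f\in\mathcal G_k$ let

$$h_{k,f}=4t\big(\pi_kf+\theta_k(f-\pi_kf)\big).$$

These functions are bounded by $8$, because $t\theta_k\le1$. Because $\theta_k\le2^k$, we also have

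$$n\theta_k^2\,\|4t(f-\pi_kf)\|_P^2\le16M^2\cdot4^k\cdot9\varepsilon_k^2=144d.$$

With $K_2=144K_1$, Lemma 2.1 gives

$$\ell(h_{k,f})\ge\theta_kL(f)-(\theta_k-1)L(\pi_kf)-K_2d.\tag{3.3}$$

*Step 2: the levels.* Let $\delta_k=(K_2+1)kd/\theta_k$. We have $1/\theta_k\le2^{-k}+t$ and $m^2\le K(n/d)^{1/4}$. Therefore

$$\sum_{k=1}^m\delta_k\le Kd(1+tm^2)\le Kd\Big(1+\Big(\frac{nt^4}{d}\Big)^{1/4}\Big)\le Kd+\frac{nt^4}{6}.$$

We can thus choose $K_3\ge1$ so that the increasing levels

$$a_0=2M^2-K_3d,\qquad a_k=a_0+\delta_1+\dots+\delta_k$$

satisfy $a_m\le2M^2-24d+nt^4/6$. By Lemma 2.3, $Z(f)\ge M\sqrt n-6d$ then implies $L(f)\ge a_m$.

*Step 3: the first crossing.* Suppose that the event in (3.2) occurs, so that $L(f_m)\ge a_m$ for some $f_m\in\mathcal G_m$. Define $f_{k-1}=\pi_kf_k$ for $k=m,\dots,1$, and let $k$ be the smallest index with $L(f_k)\ge a_k$. We claim that

$$\ell(h_{k,f_k})\ge a_0+kd.\tag{3.4}$$

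This is clear if $k=0$. If $k\ge1$, then $L(f_{k-1})<a_{k-1}$, and (3.3) yields

$$\ell(h_{k,f_k})\ge\theta_ka_k-(\theta_k-1)a_{k-1}-K_2d=a_{k-1}+\theta_k\delta_k-K_2d\ge a_0+kd.$$

*Step 4: the union bound.* If $M^2\ge K_3d$, then $a_0\ge M^2$. By (3.4) and Lemma 2.2, the probability in (3.2) is at most

$$\sum_{k=0}^m\sum_{f\in\mathcal G_k}\mathbb P\big(\ell(h_{k,f})\ge a_0+kd\big)\le\frac{Ke^{-a_0}}{M}\Big(\frac{AM}{\sqrt d}\Big)^d\sum_{k\ge0}\Big(\frac2e\Big)^{kd}.$$

The series is at most $4$ and $e^{-a_0}=e^{K_3d}e^{-2M^2}$, which proves (3.2).

If $M^2<K_3d$, use $M\le e^{M^2}$. The right-hand side of (3.2) is at least $K^de^{-3M^2}$, and this is at least $1$ once $K\ge e^{3K_3}$. □

## 4. Classes of functions and classes of sets

**Proof of Theorem 1.2.** If $M>\sqrt n$, then $\tau_{\mathcal F}(M)=0$. If $M<\sqrt d$, the right-hand side of (1.3) is at least $K^de^{-3M^2}\ge1$ for $K\ge e^3$. So we assume $\sqrt d\le M\le\sqrt n$ and use the notation (3.1). Denote by $R$ the right-hand side of (3.2), and set

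$$\tau^+=\mathbb P\big(Z(f)\ge M\sqrt n-d\ \text{ for some }f\in\mathcal F\big).$$

The class $\{1-f:f\in\mathcal F\}$ satisfies the same hypothesis as $\mathcal F$, and $Z(1-f)=-Z(f)$. It is therefore enough to show that $\tau^+\le2e^dR$.

*Case* (ii). Cover $\mathcal F$ by at most $(A/\varepsilon_k)^d$ brackets $[f_1,f_2]$ of size at most $\varepsilon_k$, each meeting $\mathcal F$. Let $\mathcal G_k$ consist of the corresponding functions $\min(f_2,1)$. A member of $\mathcal G_k$ is within $\varepsilon_k$ of a member of $\mathcal F$, and hence, for $k\ge1$, within $\varepsilon_k+\varepsilon_{k-1}=3\varepsilon_k$ of a member of $\mathcal G_{k-1}$.

For each $f\in\mathcal F$ there is $g\in\mathcal G_m$ with $g\ge f$ and $P(g-f)\le\varepsilon_m$. Then

$$Z(g)\ge Z(f)-n\varepsilon_m\ge Z(f)-d.$$

Proposition 3.1 gives $\tau^+\le R$.

*Case* (i). Let $N=\lceil2n^2/d\rceil$, so that $2n\le N\le3n^2/d$. Take $Y_1,\dots,Y_N$ i.i.d. with law $P$, and let $Q=N^{-1}\sum_j\delta_{Y_j}$. Independently, take $J_1,\dots,J_n$ i.i.d. and uniform on $\{1,\dots,N\}$. Put

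$$Z^*(f)=\sum_{i\le n}f(Y_{J_i})-nQf.$$

Let $B$ be the event that the $J_i$ are distinct and that $Z^*(f)\ge M\sqrt n-3d$ for some $f\in\mathcal F$. We estimate $\mathbb P(B)$ in two ways.

First condition on the $Y_j$. The variables $Y_{J_i}$ are then i.i.d. with law $Q$. By (i), we can choose $\varepsilon_k$-nets $\mathcal G_k\subset\mathcal F$ for $\|\cdot\|_Q$ that satisfy the hypotheses of Proposition 3.1 for the law $Q$. When the $J_i$ are distinct, $Z^*(f)$ is a linear combination of $f(Y_1),\dots,f(Y_N)$ with coefficients in $[-1,1]$. So if $g\in\mathcal G_m$ and $\|f-g\|_Q\le\varepsilon_m$, then

$$|Z^*(f)-Z^*(g)|\le N\,Q|f-g|\le N\varepsilon_m\le3d.$$

Hence $B$ implies $\max_{g\in\mathcal G_m}Z^*(g)\ge M\sqrt n-6d$. Its conditional probability is at most $R$ for every value of the $Y_j$, so

$$\mathbb P(B)\le R.\tag{4.1}$$

Now condition instead on the $J_i$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, they are distinct with probability

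$$\prod_{i<n}(1-i/N)\ge e^{-n^2/N}\ge e^{-d}.$$

When they are distinct, the variables $X_i=Y_{J_i}$ are i.i.d. with law $P$. With probability $\tau^+$ there is then an $f\in\mathcal F$ with $Z(f)\ge M\sqrt n-d$. Select the first such $f$ in a fixed enumeration, and condition also on the $X_i$.

The other $N-n$ variables $Y_j$ are still i.i.d. with law $P$. Thus $n(Qf-Pf)$ has conditional mean $nZ(f)/N\le n^2/N\le d$, and conditional variance at most $n^2/(4N)\le d/8$. By Chebyshev's inequality it is at most $2d$ with conditional probability at least $1/2$. In that case

$$Z^*(f)=Z(f)-n(Qf-Pf)\ge M\sqrt n-3d,$$

and $B$ occurs. Therefore $\mathbb P(B)\ge e^{-d}\tau^+/2$. Together with (4.1), this gives $\tau^+\le2e^dR$. □

**Proof of Theorem 1.1.** For any probability $Q$ we have $\|1_C-1_{C'}\|_Q^2=Q(C\triangle C')$. Each hypothesis of Theorem 1.1 thus gives the corresponding hypothesis of Theorem 1.2, with $A=\sqrt V$ and $d=2v$. Since $(1+M/\sqrt{2v})^2\le2(1+M^2/v)$, (1.3) implies (1.1). For $M\ge c\sqrt v$ we have $1+M^2/v\le(1+c^{-2})M^2/v$, and (1.2) follows. □

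## References

[1] Adler, R. J. and Samorodnitsky, G. (1987). Tail behaviour for the suprema of Gaussian processes with applications to empirical processes. *Ann. Probab.* **15** 1339–1351.

[2] Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

[3] Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* **12** 72–79.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[5] Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators. arXiv:0901.0655.

[6] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

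[8] Iosevich, A., Vagharshakyan, A. and Wyman, E. (2026). A refinement of Vapnik–Chervonenkis' theorem. arXiv:2601.16411.

[9] Krafft, O. (1969). A note on exponential bounds for binomial probabilities. *Ann. Inst. Statist. Math.* **21** 219–220.

[10] Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56** 2307–2359.

[11] Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

[12] Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 689–702.

[13] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
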